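# The Price of Depth in Linear Mode Connectivity: A Rank Law for Merged Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferbach et al. (2024) proved that two random networks with $L$ hidden layers are linearly mode connected modulo permutation once their width $m$ exceeds a tower of exponentials of height $L$. We show that the cost of depth obeys a different law: carrying $n$ features through a merged network takes width $L^{n/2}$. For trained deep linear networks we prove this over all permutations, and we identify the limiting loss barrier, a staircase in $\log m/\log L$. For the nonlinear Gaussian networks of Ferbach et al., we prove the law for every method that chooses the permutations layer by layer. Matching neurons on $n$ inputs attains the exponent, so a polynomial in $L$ replaces the tower. In contrast, we exhibit networks on which naive and covariance-weighted weight matching both fail completely at every polynomial width.

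## 1 INTRODUCTION AND RELATED WORK

Independently trained networks are often separated by a loss barrier on the segment that joins their weights. When the barrier is small, they are called *linearly mode connected* (LMC) (Frankle et al., 2020). We study how wide two networks must be for this to happen as their depth grows.

**Linear mode connectivity up to permutation.** Reordering the neurons of a layer changes the segment without changing the functions at its ends. Entezari et al. (2022) conjectured that a good reordering removes the barrier. Singh and Jaggi (2020) and Ainsworth et al. (2023) gave algorithms to look for one. Ito et al. (2025) observed that weight matching mainly aligns the leading singular vectors.

**The effect of depth.** Experiments show the barrier rising quickly with depth. Jordan et al. (2023) traced this to *variance collapse*: averaging two imperfectly matched neurons lowers their variance. They computed the effect for the first layer and argued informally that it compounds. Ito et al. (2026) described a related exponential decay for networks merged without permutations. Variance collapse is the mechanism behind our lower bounds.

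**Prior theoretical explanations.** Entezari et al. (2022) and Zhan et al. (2025) treat one hidden layer. The closest work is that of Ferbach et al. (2024), who use optimal transport to connect Gaussian networks of any depth. Their widths satisfy a recursion of the form $\tilde m_\ell\approx(T_\ell/\varepsilon)^{\tilde m_{\ell-1}}$, which they support with a one-layer lower bound. They suggest that low-dimensional weights could keep the width under control at large depth. They also propose to weight the matching cost by the covariance of the activations. We know of no earlier sharp relation between depth and width for LMC.

**Contributions.**

- In Section 3, we consider trained deep linear networks of width $L^{k/2}\ll m\ll L^{(k+1)/2}$. The best permutations preserve exactly $k$ singular values of the learned map.
- In Section 4, we prove three estimates on one Gaussian layer. One shows that optimal matching makes an error in *every* direction, at a rate set by the exact rank of its cost matrix.
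- In Section 5, we prove the rank law for nonlinear Gaussian networks and layer-by-layer methods. We give a method that attains it, and show that the two weight matching methods above do not.

## 2 PRELIMINARIES AND NOTATIONS

**Notations.** Networks $A$ and $B$ have the form $f(x)=W^{L+1}\sigma(W^L\cdots\sigma(W^1x))$, with input dimension $d$ and $L$ hidden layers of width $m$. Given permutation matrices $\Pi_1,\dots,\Pi_L$, put $\Pi_0=I$, $\Pi_{L+1}=I$ and $\bar t=1-t$. The merged network has weights
$$W_t^\ell=tW_A^\ell+\bar t\,\Pi_\ell W_B^\ell\Pi_{\ell-1}^T .$$
Its output is $f_t$ and its activations are $\phi_t^\ell$, with $\phi_t^0(x)=x$. Thus $t=1$ gives $A$ and $t=0$ gives $B$ permuted.

For $v\in\mathbb R^p$, $|v|$ is the Euclidean norm and $\|v\|^2=|v|^2/p$. The inner product $\langle\cdot,\cdot\rangle$ is that of $\|\cdot\|$. Singular values are written $s_1\ge s_2\ge\dots$. We write $a\ll b$ for $a/b\to0$.

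Inputs follow a law $P$. For a feature map $\phi:\mathbb R^d\to\mathbb R^p$, let $\|\phi\|_P^2=\mathbb E_P\|\phi(x)\|^2$ and $\Sigma_\phi=\frac1p\mathbb E_P[\phi\phi^T]$, with eigenvalues $\lambda_1(\phi)\ge\lambda_2(\phi)\ge\dots$. The nonzero ones are also the eigenvalues of the kernel $\langle\phi(x),\phi(y)\rangle$ on $L^2(P)$. Set
$$\tau_k(\phi)=\sum_{j>k}\lambda_j(\phi).$$
By the Eckart–Young theorem, $\sqrt{\tau_k(\phi)}$ is the $\|\cdot\|_P$-distance from $\phi$ to the maps whose coordinates span at most $k$ dimensions of $L^2(P)$.

**Preliminaries.** A *sequential rule* chooses each $\Pi_\ell$ as a function of the first $\ell$ layers of both networks, the data and independent randomness. Its computing power is unlimited. The construction of Ferbach et al. is sequential, and so are the three algorithms that they compare.

Put $W=W_A^\ell$ and $W'=W_B^\ell\Pi_{\ell-1}^T$. For a positive semidefinite matrix $C$, the *$C$-matching* is the permutation minimizing
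$$\operatorname{tr}\big[(W-\Pi W')\,C\,(W-\Pi W')^T\big].$$
Naive weight matching takes $C=I$. The covariance-weighted method of Ferbach et al. takes $C=\Sigma_{\phi_1^{\ell-1}}$.

Finally, let $\omega_n=\mathbb E\min_\pi\frac1m\sum_{i=1}^m|g_i-h_{\pi(i)}|^2$ for independent standard Gaussian vectors $g_i,h_j\in\mathbb R^n$. This is nondecreasing in $n$. Theorem 1 of Ledoux and Zhu (2021) and the triangle inequality give
$$\omega_n\le C_n\,m^{-2/n}\qquad(n\ge3).\tag{1}$$

## 3 LMC FOR TRAINED DEEP LINEAR NETWORKS

### 3.1 Background on balanced networks

Here $\sigma$ is the identity and $F_t$ is the matrix of $f_t$. A network is *balanced* if $(W^{\ell+1})^TW^{\ell+1}=W^\ell(W^\ell)^T$ for all $\ell\le L$.

**Assumption 1.** $A$ and $B$ are independent and balanced. Both compute a given matrix $F$ of rank $r$, with singular values $s_1\ge\dots\ge s_r>0$. The law of each is invariant under orthogonal changes of basis in the hidden layers.

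Training produces this situation. Any differentiable loss $\mathcal E$ of the end-to-end map satisfies $(\nabla_{W^\ell}\mathcal E)(W^\ell)^T=(W^{\ell+1})^T\nabla_{W^{\ell+1}}\mathcal E$. With weight decay, every stationary point is therefore balanced. Gradient flow without weight decay preserves balance by the same identity (Arora et al., 2018). Moreover, SGD commutes with orthogonal changes of basis, and Gaussian initialization is invariant under them. So Assumption 1 covers two independent runs of SGD with weight decay, conditioned on converging to stationary points that compute $F$.

For the squared loss on whitened inputs with labels $Fx$, the best possible barrier is
$$\mathcal B^\star=\min_{\Pi_1,\dots,\Pi_L}\ \sup_{t\in[0,1]}\|F_t-F\|_F^2 .$$
If the labels come from another matrix $F^*$, the barrier changes by at most $4\sqrt r\,s_1\|F-F^*\|_F$.

### 3.2 The barrier after the best permutations

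> **Theorem 3.1.** Suppose Assumption 1 holds and $m\ge m_0(r)$. With probability at least $1-Le^{-m/2}$, every choice of permutations satisfies
> $$s_n(F_{1/2})\le s_1\exp\!\big(-\tfrac14L\,m^{-2/n}\big)\qquad\text{for all }n\le r.$$

> **Theorem 3.2.** Fix $F$ and an integer $3\le k\le r$, and let $L\to\infty$ under Assumption 1. Suppose that $m\gg L^{k/2}$ and, if $k<r$, that $m\ll L^{(k+1)/2}$. Then, in probability,
> $$\mathcal B^\star\longrightarrow\sum_{j>k}s_j^2 .$$

**Discussion.** If $m=L^\alpha$ with $2\alpha\in(3,r)$ not an integer, the best merge keeps exactly $\lfloor2\alpha\rfloor$ singular values. Connectivity holds for $m\gg L^{r/2}$ and fails for $L\le m\ll L^{r/2}$. The rows of each weight matrix here lie in a subspace of dimension $r$, so low-dimensional weights do not remove the need for growing width. The proofs are in Appendix A.

## 4 GENERAL STRATEGY FOR GAUSSIAN LAYERS

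Let $W,W'\in\mathbb R^{m\times p}$ be independent, with i.i.d. $\mathcal N(0,1/p)$ entries. The following lemmas are proved in Appendix B.

### 4.1 Lower bounds for one layer

> **Lemma 4.1.** For every feature map $\phi$ and every $k\ge0$,
> $$\mathbb E\min_\Pi\|(W-\Pi W')\phi\|_P^2\ \ge\ m^{-2/(k+1)}\,\tau_k(\phi).$$

The one-layer bound of Ferbach et al. has a constant that depends on the smallest eigenvalue of the feature covariance. Lemma 4.1 has no such constant, which lets us sum it over layers.

> **Lemma 4.2.** Let $C$ have eigenvalues $\gamma_1\ge\gamma_2\ge\dots$ with $\gamma_n>0$, and let $\Pi$ be the $C$-matching. There is a universal $c>0$ such that, for every $v\in\mathbb R^p$,
> $$\mathbb E\|(W-\Pi W')v\|^2\ \ge\ \frac{c}{n^2}\Big(\frac{\gamma_n}{\gamma_1}\Big)^2m^{-2/n}\,\|v\|^2 .$$

This applies even when $v$ is the top eigenvector of $C$. Small nonzero eigenvalues thus slow down the matching of the most important directions.

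### 4.2 Matching on a subspace

> **Lemma 4.3.** Let $S$ be a subspace of dimension at most $n$, with orthogonal projector $P_S$, and let $\Pi$ be the $P_S$-matching. For $u\in S$, $v\in\mathbb R^p$ and $t\in[0,1]$,
> $$\mathbb E\|(tW+\bar t\,\Pi W')v-Wu\|^2\le\|v-u\|^2+\omega_n\|u\|\|v\| .$$

The factor in front of $\|v-u\|^2$ is one, so squared errors only add up across layers.

## 5 LMC FOR RANDOM MULTI-LAYER NNs

We now take the model of Ferbach et al. All weights are independent centered Gaussians of variance one over the fan-in, and $\mathbb E_P\|x\|^2\le1$. We take a scalar output for simplicity. Besides their class of activations, we allow the normalized leaky ReLUs
$$\sigma_b(z)=\sqrt{1-b^2}\,z+b|z|.$$

**Assumption 2.** Either $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, or $\sigma=\sigma_b$ with $0\le b\le1/4$.

We measure connectivity by the quantity that their proof bounds,
$$\mathcal B_t=\mathbb E\,\mathbb E_P\big|f_t(x)-tf_1(x)-\bar tf_0(x)\big| .$$
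The inner expectation is the largest loss barrier at $t$ over all convex 1-Lipschitz losses and all labelings. The upper bound follows from convexity, and equality holds for the loss $y\hat y$ with labels $y=\pm1$. The proofs for this section are in Appendix C.

### 5.1 The rank law

> **Theorem 5.1.** Under Assumption 2, every sequential rule satisfies, for every $k\ge0$,
> $$\frac1L\sum_{\ell=0}^{L-1}\mathbb E\,\tau_k(\phi_{1/2}^\ell)\ \le\ \frac{8\,m^{2/(k+1)}}{L}.$$

**Discussion.** When $m\ll L^{(k+1)/2}$, almost all layers of the midpoint network are close to rank $k$. This holds whatever the data, the activation and the rule.

### 5.2 Polynomial width suffices

Fix inputs $x_1,\dots,x_n$. The *sampled rule* performs at layer $\ell$ the $P_S$-matching with
$$S=\operatorname{span}\{\phi_1^{\ell-1}(x_1),\dots,\phi_1^{\ell-1}(x_n)\}.$$
It needs $n$ forward passes and one assignment problem per layer.

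> **Theorem 5.2.** Under Assumption 2, let $q^2=\mathbb E_P\min_j\|x-x_j\|^2$. For every $t\in[0,1]$, the sampled rule gives
> $$\mathcal B_t\le4q+2(1+q)\sqrt{L\,\omega_n}.$$

**Discussion.** Choose $n\ge3$ points with $q\le\varepsilon/8$. This is possible for every $P$, and $n\le(17/\varepsilon)^d$ suffices if $\|x\|\le1$ and $\varepsilon\le1$. By (1), width $C_n'(L/\varepsilon^2)^{n/2}$ then gives $\mathcal B_t\le\varepsilon$. The tower becomes a polynomial in $L$ whose degree does not depend on $L$.

### 5.3 Tightness of the exponent

A lower bound needs endpoints that do not themselves degenerate with depth. We use $m\gg L$ and one of two activations. The first is the identity $\sigma_0$, which satisfies the hypotheses of Ferbach et al. The second is the *shaped ReLU* $\sigma_b$ with $b=L^{-1/2}$, a standard way to keep very deep networks nonlinear and nondegenerate (Zhang et al., 2022; Li et al., 2022).

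Let $P$ be supported on $\{\|x\|=1\}$. Call it *$n$-rich* if its support contains $n$ points that are linearly independent (for the identity) or pairwise non-collinear (for the shaped ReLU).

> **Theorem 5.3.** Fix an $n$-rich $P$, and let $L\to\infty$ with $L\ll m\ll L^{n/2}$.
>
> (a) Every sequential rule has $\liminf\mathcal B_{1/2}\ge c(P,n)>0$.
>
> (b) Under naive or covariance-weighted weight matching, the midpoint network vanishes: $\mathbb E\|\phi_{1/2}^L\|_P^2\to0$ and $\mathcal B_{1/2}\to1/\sqrt\pi$. This is also the limit when no neuron is permuted.

If the support consists of exactly $n\ge3$ such points, Theorem 5.2 applies with $q=0$. The threshold for sequential rules is then $m\asymp L^{n/2}$, for shaped ReLU networks even in input dimension two. For a rule that ignores labels, the obstruction also shows up with labels fixed in advance: one of the $2^n$ sign labelings has a barrier whose positive part has expectation at least $2^{-n}\mathcal B_{1/2}$.

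> **Corollary 5.4.** Take the shaped ReLU, $P$ uniform on $\{\|x\|=1\}$ with $d\ge2$, and $m=\lfloor L^\alpha\rfloor$ with $\alpha\ge2$. As $L\to\infty$:
>
> - every sequential rule has $\liminf\mathcal B_{1/2}\ge c_d\,\alpha^{-11/(d-1)}$;
> - the sampled rule achieves $\limsup\,\sup_t\mathcal B_t\le C_d\,\alpha^{-1/(d-1)}$;
> - both weight matching methods have $\mathcal B_{1/2}\to1/\sqrt\pi$, for every $\alpha$.

**Discussion.** For sequential rules and small fixed $\varepsilon$, the optimal width is thus $L^{\varepsilon^{-\Theta(d)}}$. The last item shows that approximate low-dimensionality of the covariance does not protect the covariance-weighted method at large depth. The cost matrix has to be truncated.

## 6 DISCUSSION

One layer can align $n$ features up to a squared error $m^{-2/n}$. Each layer of the merged network loses that fraction of its signal, so $n$ features survive only if $Lm^{-2/n}$ stays bounded.

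Our bound over all permutations concerns linear networks, and our nonlinear bounds concern sequential rules. Some restriction is needed in the Gaussian proof, because a square Gaussian matrix expands certain directions. A rule that looks ahead to later layers might use them to restore the lost variance. We do not know whether this can beat $L^{n/2}$ along the whole segment. Also, Theorem 5.2 holds for each $t$ separately, like the theorem it improves. Unlike that theorem, it uses forward passes to choose the permutations.

## A PROOFS FOR TRAINED DEEP LINEAR NETWORKS

### A.1 Technical lemmas

Fix a compact SVD $F=U_{L+1}D^{L+1}U_0^T$. Balance gives $F^TF=((W_A^1)^TW_A^1)^{L+1}$, so $(W_A^1)^TW_A^1=U_0D^2U_0^T$. Define $U_\ell=W_A^\ell U_{\ell-1}D^{-1}$. By induction, $U_\ell$ has orthonormal columns and
$$W_A^\ell=U_\ell DU_{\ell-1}^T .$$
Likewise $W_B^\ell=V_\ell DV_{\ell-1}^T$, with $V_0=U_0$ and $V_{L+1}=U_{L+1}$.

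A change of basis in layer $\ell$ rotates $U_\ell$ and no other frame. By invariance, the frames $U_\ell,V_\ell$ for $1\le\ell\le L$ are independent and uniformly distributed. Permuting layer $\ell$ of $B$ replaces $V_\ell$ by $\Pi_\ell V_\ell$.

**Lemma A.1.** *Let $U,V$ be independent uniform $m\times r$ orthonormal frames, with $m\ge m_0(r)$. With probability at least $1-e^{-m/2}$, for every permutation $\Pi$, the principal angles between $U$ and $\Pi V$ satisfy $\prod_{j\le r}\sin^2\theta_j\ge m^{-2}$.*

*Proof.* Fix $\Pi$ and $V$, and let $Q$ project onto the orthogonal complement of $\Pi V$. Write $U=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Then
$$\Lambda:=\prod_j\sin^2\theta_j=\det(U^TQU)=\frac{\det(G^TQG)}{\det(G^TG)}$$
is Wilks' statistic, and it is independent of $G^TG$.

The numerator and denominator are distributed as products of independent variables $\chi^2_{m-r-i}$ and $\chi^2_{m-i}$ respectively, for $0\le i<r$ (Muirhead, 1982). Also $\mathbb E(\chi^2_\nu)^{-u}=2^{-u}\Gamma(\nu/2-u)/\Gamma(\nu/2)$ for $u<\nu/2$. With $u=(m-2r)/2$ we get
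$$\mathbb E\Lambda^{-u}=\prod_{i=0}^{r-1}\frac{\Gamma(\frac{r-i}2)\,\Gamma(\frac{m-i}2)}{\Gamma(\frac{2r-i}2)\,\Gamma(\frac{m-r-i}2)}\le C_r\,m^{r^2/2}.$$
By Markov's inequality, $\mathbb P(\Lambda<m^{-2})\le C_r\,m^{-m+2r+r^2/2}$. A union bound over the $m!\le e\sqrt m\,(m/e)^m$ permutations concludes. ∎

### A.2 Proof of Theorem 3.1

Suppose the event of Lemma A.1 holds in all $L$ hidden layers, and fix any permutations. Put $Y_\ell=[U_\ell,\ \Pi_\ell V_\ell]/\sqrt2$, which is a contraction. Put also $\bar D=\operatorname{diag}(D,D)$ and $T_\ell=Y_\ell^TY_\ell$. Since $W_{1/2}^\ell=Y_\ell\bar DY_{\ell-1}^T$,
$$F_{1/2}=Y_{L+1}\,\bar D\,T_L\,\bar D\cdots T_1\,\bar D\,Y_0^T .$$

The eigenvalues of $T_\ell$ are $(1\pm\cos\theta_j)/2$, where $\theta_1\le\dots\le\theta_r$ are the principal angles in that layer. We have $(1+\cos\theta)/2\le\exp(-\frac14\sin^2\theta)$. By the AM–GM inequality and Lemma A.1,
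$$\sum_{j\le n}\sin^2\theta_j\ge n\Big(\prod_{j\le n}\sin^2\theta_j\Big)^{1/n}\ge n\,m^{-2/n}.$$
So the $n$ largest eigenvalues of $T_\ell$ have product at most $\exp(-\frac n4m^{-2/n})$.

The product of the $n$ largest singular values is submultiplicative, and $\|\bar D\|_{\rm op}^{L+1}=s_1$. Hence $s_n(F_{1/2})^n\le s_1^n\exp(-\frac n4Lm^{-2/n})$. ∎

### A.3 Proof of Theorem 3.2

**Lower bound.** If $k<r$, Theorem 3.1 shows that $s_{k+1}(F_{1/2})\to0$ in probability, uniformly over permutations. Now use Mirsky's inequality $\|F_{1/2}-F\|_F^2\ge\sum_j(s_j(F_{1/2})-s_j)^2$.

**Upper bound.** Work in the singular bases, so that $F=D^{L+1}$. Split $U_\ell=[U',U'']$, $V_\ell=[V',V'']$ and $D=\operatorname{diag}(D',D'')$ after the first $k$ columns. Choose $\Pi_\ell$ to minimize $\delta_\ell=\|U'-\Pi_\ell V'\|_F$, and absorb it into $V_\ell$.

Write $U'=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Then $\|U'-G/\sqrt m\|_F\le\|I-G^TG/m\|_F$, and the right side has second moment $k(k+1)/m$. The same holds for $V'$, so (1) gives $\mathbb E\delta_\ell^2\le Cm^{-2/k}$.

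Let $R_\ell=U_\ell^TV_\ell$, with diagonal blocks $R_\ell'=U'^TV'$ and $R_\ell''=U''^TV''$. Given $U'$ and $V'$, the frames $U''$ and $V''$ are independent and uniform in their respective orthogonal complements. Since $U''^TV'=U''^T(V'-U')$, and similarly for $U'^TV''$, the off-diagonal blocks of $R_\ell$ have expected norm at most $Cm^{-1/k-1/2}\le Cm^{-2/k}$. Also $\mathbb E\|R_\ell''\|_F^2\le C/m$.

Expand $F_t$ over words in $\{A,B\}^{L+1}$, giving weight $t$ to each $A$ and $\bar t$ to each $B$. This writes $F_t$ as a convex combination of products $DZ_LD\cdots Z_1D$. Here $Z_\ell=I$ if letters $\ell$ and $\ell+1$ agree, and $Z_\ell$ is $R_\ell$ or $R_\ell^T$ otherwise.

Both $R_\ell$ and its block diagonal part are contractions. Deleting the off-diagonal blocks therefore changes $F_t$, uniformly in $t$, by an amount of expectation $O(Lm^{-2/k})=o(1)$. It remains to study the two diagonal blocks.

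*The lower block.* The two constant words contribute $(t^{L+1}+\bar t^{L+1})(D'')^{L+1}$. The others contribute at most $s_1\max_\ell\|R_\ell''\|_{\rm op}$ in norm, whose second moment is $O(L/m)=o(1)$. So the squared error of this block is at most $\sum_{j>k}s_j^2+o(1)$ in probability, uniformly in $t$.

*The upper block.* Put $N_\ell=I-R_\ell'=U'^T(U'-V')$. Then $\|N_\ell\|_{\rm op}\le\delta_\ell$, and $N_\ell+N_\ell^T=(U'-V')^T(U'-V')$ has norm at most $\delta_\ell^2$. For $|x|=1$, define $p_1=q_1=D'x$, $y_\ell=tp_\ell+\bar tq_\ell$ and
$$p_{\ell+1}=D'(tp_\ell+\bar tR_\ell'q_\ell),\qquad q_{\ell+1}=D'(tR_\ell'^Tp_\ell+\bar tq_\ell).$$
The block maps $x$ to $y_{L+1}$. With $\beta=\|D\|_{\rm op}$, induction gives $|p_\ell|,|q_\ell|\le\beta^\ell$. Moreover
$$p_{\ell+1}-q_{\ell+1}=D'(tN_\ell^Tp_\ell-\bar tN_\ell q_\ell),$$
$$y_{\ell+1}-D'y_\ell=-t\bar t\,D'\big[(N_\ell+N_\ell^T)q_\ell+N_\ell^T(p_\ell-q_\ell)\big].$$
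The first identity gives $|p_\ell-q_\ell|\le\beta^\ell\delta_{\ell-1}$, where $\delta_0=0$. The second then gives $|y_{\ell+1}-D'y_\ell|\le\frac14\beta^{\ell+1}(\delta_\ell^2+\delta_\ell\delta_{\ell-1})$. Summing,
$$|y_{L+1}-(D')^{L+1}x|\le\frac{s_1}2\sum_\ell\delta_\ell^2\qquad\text{for all }t.$$
The right side has expectation $O(Lm^{-2/k})=o(1)$. ∎

## B PROOFS OF THE ONE-LAYER ESTIMATES

Write the rows of $W$ and $W'$ as $g_i/\sqrt p$ and $h_j/\sqrt p$, with $g_i,h_j$ standard Gaussian. For $C\ne0$, the $C$-matching $\pi$ maximizes $\sum_ig_i^TCh_{\pi(i)}$ and is almost surely unique. The pairs $(g_i,h_{\pi(i)})$ are exchangeable, and $\pi(1)$ is uniform given $W'$.

### B.1 Proof of Lemma 4.1

We use the classical rate–distortion argument (Cover and Thomas, 2006, Chapter 10). In an eigenbasis of $\Sigma_\phi$, pairing $g$ with $h_j$ costs $\sum_a\lambda_a(g_a-h_{j,a})^2$. It suffices to bound the expected cost of pairing one row $g$ with its cheapest partner $h_J$.

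Condition on $W'$, and let $I_a$ be the mutual information between $g_a$ and $J$. The coordinates of $g$ are independent, so $\sum_aI_a\le I(g;J)\le\log m$. Hence at most $k$ indices have $I_a>\frac{\log m}{k+1}$.

The Gaussian rate–distortion bound says that $\mathbb E(g_a-h_{J,a})^2\ge e^{-2I_a}$. This is at least $m^{-2/(k+1)}$ for all remaining indices, and their eigenvalues sum to at least $\tau_k(\phi)$. ∎

### B.2 Proof of Lemma 4.2

Normalize $\gamma_1=1$. Put $e=v/|v|$, $g=g_1$, $J=\pi(1)$ and $\xi=g\cdot e$. We must bound $\mathbb E(\xi-h_J\cdot e)^2$ from below. The idea is that $J$ rarely changes as $g$ moves in direction $e$.

**Step 1: the partner is a gradient.** Let $y_j=Ch_j$. Let $c_j$ be the best score of $g_2,\dots,g_m$ against the rows other than $h_j$. Neither depends on $g$, and $J$ attains the maximum in
$$\psi(g)=\max_j\,(g\cdot y_j+c_j).$$
This is the usual picture of semi-discrete transport: $\psi$ is convex, and $\nabla\psi(g)=y_J$ almost everywhere. If we vary $\xi$ with everything else fixed, each value of $J$ is taken on an interval.

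**Step 2: its variation is bounded.** Let $S$ be spanned by $e$ and the top $n$ eigenvectors of $C$, and let $\nu=\dim S\le n+1$. Let $V$ be the sum of the lengths of the jumps of $\xi\mapsto P_Sy_J$ on $(-1,1)$. We claim that $\mathbb EV\le5\nu$.

Smooth $\psi$ into $\psi_\beta=\beta^{-1}\log\sum_je^{\beta(g\cdot y_j+c_j)}$, with Hessian $H\succeq0$. Since $e\in S$, we have $|P_SHe|\le\operatorname{tr}(P_SHP_S)$. The standard Gaussian density exceeds $1/5$ on $(-1,1)$. Gaussian integration by parts therefore gives
$$\frac15\,\mathbb E\int_{-1}^1|P_SHe|\,d\xi\le\mathbb E\operatorname{tr}(P_SHP_S)=\mathbb E\big[P_Sg\cdot\nabla\psi_\beta(g)\big].$$
Let $\beta\to\infty$. On the left, use lower semicontinuity of the variation and Fatou's lemma. On the right, use dominated convergence. We obtain $\mathbb EV\le5\,\mathbb E[P_Sg\cdot y_J]$.

Since $J$ is uniform given $W'$, $\mathbb E|P_Sy_J|^2=\operatorname{tr}(P_SC^2)\le\nu$. The claim follows from Cauchy–Schwarz.

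**Step 3: most jumps are long.** Put $\varrho=\gamma_n(10m)^{-1/n}$. Call $j$ *isolated* if $|P_S(y_j-y_{j'})|\ge\varrho$ for all $j'\ne j$. The top $n$ coordinates of $y_j-y_{j'}$ are independent Gaussians of variance at least $2\gamma_n^2$. So a given $j$ fails to be isolated with probability at most $m(\varrho/\gamma_n)^n=0.1$. The same bound holds for $J$.

By Step 2, $\mathbb P(V>50\nu)\le0.1$. When $V\le50\nu$, the index $J$ takes at most $N=1+50\nu/\varrho$ isolated values on $(-1,1)$, because entering one costs a jump of length at least $\varrho$.

**Step 4: conclusion.** Put $\eta=1/(10N)$ and condition on everything except $\xi$. The probability that $\xi$ lies within $\eta$ of one of $N$ given numbers is at most $N\eta=0.1$. Combining the three bad events,
$$\mathbb P(|\xi-h_J\cdot e|\ge\eta)\ge\mathbb P(|\xi|<1)-0.3>\tfrac13 .$$
Thus $\mathbb E(\xi-h_J\cdot e)^2\ge\eta^2/3\ge c\,n^{-2}\gamma_n^2\,m^{-2/n}$. ∎

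### B.3 Proof of Lemma 4.3

Let $k=\dim S$. The case $k=0$ follows from convexity, so assume $k\ge1$. The components of the $h_j$ orthogonal to $S$ are centered and independent of $\pi$ and $W$. The matching is unchanged by a common orthogonal transformation of $S$. Hence $P_S\,\mathbb E[g_1h_{\pi(1)}^T]=\rho P_S$ for some scalar $\rho$.

Taking traces gives $2k(1-\rho)=\omega_k\le\omega_n$. For $u\in S$ it follows that
$$\mathbb E\|\Pi W'v-Wu\|^2=\|u\|^2+\|v\|^2-2\rho\langle u,v\rangle\le\|v-u\|^2+\omega_n\|u\|\|v\| .$$
Also $\mathbb E\|Wv-Wu\|^2=\|v-u\|^2$. Convexity in $t$ finishes the proof. ∎

## C PROOFS FOR RANDOM MULTI-LAYER NETWORKS

Fix a sequential rule. Given the first $\ell-1$ layers and the rule's randomness, $W=W_A^\ell$ and $W'=W_B^\ell\Pi_{\ell-1}^T$ are independent Gaussian matrices. We may thus apply Section 4 conditionally.

Similarly, given the hidden layers, $f_t(x)-tf_1(x)-\bar tf_0(x)$ is a centered Gaussian with variance
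$$t^2\|\phi_t^L(x)-\phi_1^L(x)\|^2+\bar t^{\,2}\|\phi_t^L(x)-\phi_0^L(x)\|^2 .\tag{2}$$
We abbreviate $\phi^\ell=\phi_{1/2}^\ell$ and put $\mathcal D_\ell=\mathbb E\|(W-\Pi_\ell W')\phi^{\ell-1}\|_P^2$.

### C.1 Proof of Theorem 5.1

Let $\Theta(z)=z^2$ if $\sigma$ is 1-Lipschitz, and $\Theta=\sigma_b^2$ otherwise. In both cases $\sigma^2\le\Theta$ and $\Theta(z)+\Theta(-z)=2z^2$. Moreover $\Theta$ is 1-strongly convex, since $2(\sqrt{1-b^2}-b)^2\ge1$ for $b\le1/4$. Hence
$$\sigma\big(\tfrac{u+v}2\big)^2\le\tfrac12\Theta(u)+\tfrac12\Theta(v)-\tfrac18(u-v)^2 .$$
Apply this to the coordinates of $W\phi^{\ell-1}(x)$ and $\Pi_\ell W'\phi^{\ell-1}(x)$, and average over neurons. The average of the $\Theta(v)$ terms does not depend on $\Pi_\ell$. Also $\mathbb E\,\Theta(Z)=\mathbb EZ^2$ for a centered Gaussian $Z$. Therefore
$$\mathbb E\|\phi^\ell\|_P^2\le\mathbb E\|\phi^{\ell-1}\|_P^2-\tfrac18\mathcal D_\ell,\qquad\text{and so}\qquad\sum_{\ell=1}^L\mathcal D_\ell\le8.\tag{3}$$
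Lemma 4.1 gives $\mathcal D_\ell\ge m^{-2/(k+1)}\,\mathbb E\,\tau_k(\phi^{\ell-1})$, and the theorem follows. ∎

### C.2 Proof of Theorem 5.2

If $(z,z')$ and $(-z,-z')$ have the same law, then $\mathbb E\|\sigma(z)-\sigma(z')\|^2\le\mathbb E\|z-z'\|^2$. For 1-Lipschitz $\sigma$ this is immediate. For $\sigma_b$, expand the square and note that the cross term is odd.

The sampled rule is unchanged under $(W,W')\mapsto(-W,-W')$, so this inequality applies to all pairs of pre-activations. By convexity, $\mathbb E\|(tW+\bar t\,\Pi_\ell W')v\|^2\le\|v\|^2$. Induction on $\ell$ now gives
$$\mathbb E\|\phi_t^\ell(x)-\phi_t^\ell(x')\|^2\le\|x-x'\|^2,\qquad\mathbb E\|\phi_t^\ell(x)\|^2\le\|x\|^2 .$$
Apply Lemma 4.3 at each layer with $u=\phi_1^{\ell-1}(x_j)$ and $v=\phi_t^{\ell-1}(x_j)$. With Cauchy–Schwarz, this yields
$$\mathbb E\|\phi_t^L(x_j)-\phi_1^L(x_j)\|^2\le L\,\omega_n\|x_j\|^2 .$$
Comparing each $x$ with its nearest $x_j$, we get for every $t$
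$$\big(\mathbb E\|\phi_t^L-\phi_1^L\|_P^2\big)^{1/2}\le\epsilon_0:=2q+(1+q)\sqrt{L\omega_n}.$$
The distance from $\phi_t^L$ to $\phi_0^L$ is then at most $2\epsilon_0$. By (2), $\mathcal B_t^2\le t^2\epsilon_0^2+4\bar t^{\,2}\epsilon_0^2\le4\epsilon_0^2$. ∎

### C.3 The endpoints do not degenerate

From now on $\sigma=\sigma_b$ with $b^2\in\{0,1/L\}$, and $16\le L\le m$. For standard Gaussians of correlation $\rho$, the expected product of their absolute values is (Cho and Saul, 2009)
$$\Psi(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$
This function is 1-Lipschitz and takes values in $[0,1]$. Since $\Psi''=\frac2\pi(1-\rho^2)^{-1/2}$, its Taylor coefficients $\Psi_j$ are nonnegative, with $\Psi_j\ge cj^{-5/2}$ for even $j\ge2$.

Define kernels by $\kappa_0(x,y)=\langle x,y\rangle$ and $\kappa_{\ell+1}=(1-b^2)\kappa_\ell+b^2\Psi(\kappa_\ell)$. Let $K_\ell(x,y)=\langle\phi_1^\ell(x),\phi_1^\ell(y)\rangle$.

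**Lemma C.1.** *For $\|x\|=\|y\|=1$ and $\ell\le L$, with universal constants:*

1. *$\mathbb E\|\phi_t^\ell(x)\|^4\le C$ for every sequential rule and every $t$.*
2. *$\mathbb E\,(K_\ell(x,y)-\kappa_\ell(x,y))^2\le CL/m$.*
3. *If $b^2=1/L$, $\ell\ge L/2$ and $j\ge2$ is even, then $\kappa_\ell-cj^{-7/2}\langle x,y\rangle^j$ is a positive semidefinite kernel.*

*Proof.* (1) The map $z\mapsto\|\sigma(z)\|^4$ is convex and invariant under permutations. Also $\mathbb E\|\sigma(Wv)\|^4\le(1+12/m)\|v\|^4$. So the fourth moment is at most $(1+12/m)^L\le e^{12}$.

(2) Put $N_\ell=\|\phi_1^\ell(x)\|\,\|\phi_1^\ell(y)\|$. Then
$$K_{\ell+1}=(1-b^2)K_\ell+b^2N_\ell\Psi(K_\ell/N_\ell)+\zeta_{\ell+1},$$
where the $\zeta_\ell$ are martingale differences with $\mathbb E\zeta_\ell^2\le C/m$ by (1).

For $x=y$, $K_\ell$ is a martingale and $\kappa_\ell=1$, which proves the bound in that case. As $N_\ell$ lies between $K_\ell(x,x)$ and $K_\ell(y,y)$, we deduce $\mathbb E(N_\ell-1)^2\le CL/m$.

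In general, $|N_\ell\Psi(K_\ell/N_\ell)-\Psi(\kappa_\ell)|\le2|N_\ell-1|+|K_\ell-\kappa_\ell|$. The $L^2$ errors $\epsilon_\ell$ of $K_\ell-\kappa_\ell$ thus satisfy $\epsilon_\ell\le C\sqrt{L/m}+\frac2L\sum_{i<\ell}\epsilon_i$. Gronwall's inequality concludes.

(3) Each $\kappa_i$ is a power series in $\langle x,y\rangle$ with nonnegative coefficients. Its linear coefficient is at least $(1-1/L)^i$. Since $(1-1/L)^L\ge1/4$, the $j$-th coefficient of $\kappa_\ell$ is at least
$$\frac{\Psi_j}{4L}\sum_{i<\ell}(1-1/L)^{ij}\ge\frac{(1-e^{-1})\Psi_j}{4j}.$$
Every power of $\langle x,y\rangle$ is positive semidefinite, so the claim follows. ∎

Let $P$ be $n$-rich. Put $\kappa_*=\langle x,y\rangle$ for the identity, and $\kappa_*=cj^{-7/2}\langle x,y\rangle^j$ for the shaped ReLU. In the second case, the Gram matrix of $n$ pairwise non-collinear points under $\langle x,y\rangle^j$ tends to $I$ as $j\to\infty$. We fix an even $j$ for which it is invertible.

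In both cases the continuous kernel $\kappa_*$ has rank at least $n$ on the support of $P$, hence on $L^2(P)$. So $\lambda_*=\lambda_n(\kappa_*)$ and $\tau_*=\sum_{i\ge n}\lambda_i(\kappa_*)$ are positive.

Lemma C.1(2) bounds $K_\ell-\kappa_\ell$ in Hilbert–Schmidt norm, and $\mathbb E\operatorname{tr}K_\ell=\operatorname{tr}\kappa_\ell=1$. When $m\gg L$, Weyl's inequalities therefore give, uniformly over $L/2\le\ell\le L$,
$$\mathbb E\,\tau_{n-1}(\phi_1^\ell)\ge\tau_*-o(1),\qquad\mathbb P\Big(\frac{\lambda_n(\phi_1^\ell)}{\lambda_1(\phi_1^\ell)}\ge\frac{\lambda_*}4\Big)\to1.\tag{4}$$

### C.4 Proof of Theorem 5.3

**Part (a).** Choose integers $w$ with $m^{2/n}\ll w\ll L$. By Theorem 5.1, some $\ell_0\in[L-w,L-1]$ has $\mathbb E\,\tau_{n-1}(\phi^{\ell_0})\le8m^{2/n}/w$. We show that the remaining layers cannot rebuild the lost rank.

By Eckart–Young, there is an orthogonal projector $Q$ of $L^2(P)$, with kernel of dimension at most $n-1$, such that $\|Q\phi^{\ell_0}\|_P^2=\tau_{n-1}(\phi^{\ell_0})$. Here $Q$ acts on each coordinate and depends only on $\phi^{\ell_0}$.

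For $\ell>\ell_0$, put $u=W\phi^{\ell-1}$ and $z=\frac12(W+\Pi_\ell W')\phi^{\ell-1}$. Expanding $\phi^\ell=\sigma_b(z)$, with $|z|$ taken coordinatewise,
$$\|Q\phi^\ell\|_P^2\le\|Qz\|_P^2+2b\sqrt{1-b^2}\,\langle Qz,|z|\rangle_P+b^2\|z\|_P^2 .$$
By convexity, $\mathbb E\|Qz\|_P^2\le\mathbb E\|Q\phi^{\ell-1}\|_P^2$ and $\mathbb E\|z\|_P^2\le1$. The symmetry $W\mapsto-W$ gives $\mathbb E\langle Qu,|u|\rangle_P=0$. Since $\mathbb E\|z-u\|_P^2=\mathcal D_\ell/4$,
$$\big|\mathbb E\langle Qz,|z|\rangle_P\big|\le\mathbb E\big[\|z-u\|_P(\|z\|_P+\|u\|_P)\big]\le\sqrt{\mathcal D_\ell}.$$
So $\mathbb E\|Q\phi^\ell\|_P^2$ increases by at most $2b\sqrt{\mathcal D_\ell}+b^2$ per layer. Sum over at most $w$ layers, using (3) and Cauchy–Schwarz:
$$\mathbb E\,\tau_{n-1}(\phi^L)\le\frac{8m^{2/n}}w+7\sqrt{\frac wL}\longrightarrow0 .$$

Put $X=\|\phi^L(x)-\phi_1^L(x)\|$, with $x\sim P$. Since $\sqrt{\tau_{n-1}}$ is a distance to a set, (4) gives $\mathbb EX^2\ge\tau_*-o(1)$. Lemma C.1(1) gives $\mathbb EX^4\le C$. By (2) and Hölder's inequality,
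$$\mathcal B_{1/2}\ge\frac{\mathbb EX}{\sqrt{2\pi}}\ge\frac{(\mathbb EX^2)^{3/2}}{\sqrt{2\pi\,\mathbb EX^4}}\ge c\,\tau_*^{3/2}-o(1).\tag{5}$$

**Part (b).** For $\ell-1\ge L/2$, let $E_\ell$ be the event that the cost matrix at layer $\ell$ has $\gamma_n/\gamma_1\ge\lambda_*/4$. This event is determined by earlier layers. It is certain for naive matching, and by (4) it has probability $1-o(1)$ for covariance-weighted matching.

Apply Lemma 4.2 with $v=\phi^{\ell-1}(x)$ and integrate over $x$. For some $c'=c'(P,n)>0$,
$$\mathcal D_\ell\ge c'm^{-2/n}\,\mathbb E\big[\mathbf 1_{E_\ell}\|\phi^{\ell-1}\|_P^2\big]\ge c'm^{-2/n}\big(\mathbb E\|\phi^L\|_P^2-o(1)\big).$$
The second step uses Lemma C.1(1) and the monotonicity in (3). Summing over these layers and using (3) again,
$$\mathbb E\|\phi^L\|_P^2\le O(m^{2/n}/L)+o(1)\to0.$$

By Lemma C.1(2), $\|\phi_0^L(x)\|$ and $\|\phi_1^L(x)\|$ tend to $1$ in $L^2$. The variance (2) therefore tends to $1/2$ in $L^1$, and $\mathcal B_{1/2}\to1/\sqrt\pi$. Without permutations, $\mathbb E\|\phi^L\|_P^2=2^{-L}$, and the limit is the same. ∎

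### C.5 Proof of Corollary 5.4

The uniform law is $n$-rich for every $n$, so the third item follows from Theorem 5.3(b).

For the second item, let $n$ be the largest integer below $2\alpha$. Then $n\ge3$ and $L\omega_n\to0$. The sphere has a net of $n$ points with $q\le C_dn^{-1/(d-1)}$. Apply Theorem 5.2.

For the first item, let $n=\lfloor2\alpha\rfloor+1$. The kernel $\langle x,y\rangle^j$ has trace one. By the Schur test, its operator norm is at most $\mathbb E_y|\langle x,y\rangle|^j\le C_dj^{-(d-1)/2}$.

Choose an even $j\le C_d'n^{2/(d-1)}$ that makes this norm at most $1/(2n)$, and use it to define $\kappa_*$. The top $n-1$ eigenvalues then carry at most half of the trace, so
$$\tau_*\ge\tfrac c2\,j^{-7/2}\ge c_d\,n^{-7/(d-1)}.$$
The constant in (5) is universal. Hence $\liminf\mathcal B_{1/2}\ge c_d\,\alpha^{-11/(d-1)}$. ∎
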